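\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{When Does True Self-Avoiding Walk Start to Accelerate\\ Markov-Chain Monte Carlo Integration?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Anantharam showed that a true self-avoiding walk (TSAW), which balances the departures from each state, has integration error $O(\sqrt{\log t}/t)$ on every fixed finite chain. We ask how long it must run before it beats the chain it modifies.

On bounded-degree graphs with at most $n$ vertices and relaxation time at most $\tau$, we prove that its worst-case root mean square error has exact order
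\[
\min\{1,\ n\sqrt{\tau}/t\}.
\]
In the worst case it therefore overtakes simple random walk only after order $n^2$ steps. This holds for every fixed repulsion strength and for every other symmetric local rule with uniformly sub-Gaussian discrepancy.

Gentler balancing does not remove the delay. Under a moment assumption, any symmetric local rule that reduces the asymptotic variance of the departure counts by a constant factor, however close to one, fails on some bounded-degree expanders. Even from a stationary start, it estimates a probability near one to be near zero for linearly many steps, whereas simple random walk needs $O(1)$ steps. We also show that for every repulsion strength there is a nonamenable tree on which TSAW is recurrent and stays within distance $O(\log t)$ of its start.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite connected graph with degrees $d_i$. Let $P$ be the kernel of simple random walk on $G$, with stationary law $\pi$ and second largest eigenvalue $\mu_2$, and let $\tau(G):=1/(1-\mu_2)$ be its relaxation time. A trajectory $(X_t)_{t\ge0}$ gives the estimator
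\[
\widehat\pi_t(f):=\frac1t\sum_{s=0}^{t-1}f(X_s)
\]
of the integral $\pi(f)$. For simple random walk started from $\pi$ and $|f|\le1$, the spectral decomposition gives the standard bound (see, for example, \cite{LP})
\begin{equation}\label{eq:srw}
\Ebb_\pi\bigl(\widehat\pi_t(f)-\pi(f)\bigr)^2\le \frac{2\tau(G)}{t}.
\end{equation}
The number of states does not appear in \eqref{eq:srw}. This is what makes Markov chain Monte Carlo (MCMC) useful on spaces too large to enumerate.

Write $L_t(i)$ for the number of departures from $i$ in the first $t$ steps, and $N_t(i,j)$ for the number of those that go to $j$. For this kernel, the TSAW of Ding and Anantharam \cite{DA} moves from $i$ to a neighbor $j$ with probability proportional to $e^{-\lambda N_t(i,j)}$, where $\lambda>0$ is fixed. Their Corollary~4.8 gives error $O(\sqrt{\log t}/t)$ almost surely on each fixed graph. They also propose a general recipe: design a rule that balances draws from a finite alphabet, and run a copy of it at each state.

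We ask whether this recipe keeps any guarantee like \eqref{eq:srw}. It does not. Our first result is that, over bounded-degree graphs with at most $n$ vertices and $\tau(G)\le\tau$, TSAW satisfies
\[
\sup_{G}\ \sup_{|f|\le1}\ \Bigl(\Ebb_\pi\bigl(\widehat\pi_t(f)-\pi(f)\bigr)^2\Bigr)^{1/2}
\asymp \min\Bigl\{1,\frac{n\sqrt\tau}{t}\Bigr\}
\]
for all $t\ge1$ and all $\tau$ between a constant and $n^2$ (Theorem~\ref{thm:minimax}). The corresponding order for simple random walk is $\min\{1,\sqrt{\tau/t}\}$. The two cross at $t\asymp n^2$, whatever the value of $\tau$.

Our second result shows that the loss of \eqref{eq:srw} comes from the recipe itself. Suppose that a local rule reduces the asymptotic variance of the departure counts by any constant factor. Then, for every $\delta>0$ and $K\ge1$, there are arbitrarily large bounded-degree expanders and vertex sets $A$ with
\[
\pi(A)\ge1-\delta,
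\qquad
\Pbb_\pi\bigl(\widehat\pi_t(\mathbf 1_A)\le\delta\ \text{ for all } t_0\le t\le Kn\bigr)\ge1-\delta,
\]
where $t_0$ does not depend on $n$ (Theorem~\ref{thm:nofree}). The threshold is sharp, since independent sampling satisfies \eqref{eq:srw}.

Our third result concerns exploration, which TSAW speeds up on the star \cite[Theorem~3.1]{DA}. On a binary tree with sufficiently subdivided edges, its range at time $t$ is close to a ball of radius proportional to $\log t$ (Theorem~\ref{thm:tree}). Simple random walk on the same tree has positive speed.

The proofs share one mechanism. The numbers of crossings of successive edges of a dead end form a Markov chain. Under independent sampling this chain is a martingale, and rare long excursions give the dead end its correct share of time. Balancing suppresses those excursions. To prove this for an arbitrary rule, we derive a quadratic identity that uses only the symmetry between two outgoing edges. We then attach dead ends to an expander and control the walk on the expander by an energy estimate.

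Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:star} computes the bias in a simple example. Section~\ref{sec:main} treats local rules, lifts them to graphs, and proves the three theorems. One estimate is deferred to Appendix~\ref{apx:loss}.

\section{Related Work}\label{sec:related}

Apart from \cite{DA}, the closest work is that of Holroyd and Propp \cite{HP}. They prove $O(1/t)$ error bounds, with explicit chain-dependent constants, for rotor walks and for walks driven by deterministic low-discrepancy stacks. Our upper bound is a version of their Proposition~13 for random stacks with unbounded discrepancy. Shiraga, Yamauchi, Kijima and Yamashita \cite{SYKY} give upper and lower bounds on the total variation discrepancy of deterministic many-token walks. The main contribution here is the lower bounds. They hold from a stationary start, for independent random stacks, and for a whole class of rules.

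The recursion for edge crossings is the Ray--Knight method, used by Kesten, Kozlov and Spitzer \cite{KKS} and developed for self-interacting walks by T\'oth \cite{Toth}. On $\mathbb Z$, the walk of \cite{DA} is the directed-edge walk of T\'oth and Vet\H{o} \cite{TV}. They showed that its crossing chain has asymptotic drift $-1/2$, by finding the stationary law of an auxiliary Markov chain. Lemma~\ref{lem:drift} replaces that fact for rules with no Markov structure. In proving it we treat the increments of a monotone function as a measure and use the symmetry between a random monotone map and its inverse. Deroin, Kleptsyn, Navas and Parwani \cite{DKNP} use this device for random homeomorphisms of the line.

On trees, Angel and Holroyd \cite{AH} determined when rotor walks with independent initial rotors are recurrent on a regular tree, and bounded the depth of their excursions. Basdevant and Singh \cite{BS} studied excited walks through a branching chain of crossings, as we do in Section~\ref{sec:tree}. Nguyen \cite{Nguyen} recently proved that TSAW with repulsion on \emph{undirected} edges is transient when the branching-ruin number exceeds $1/2$. That walk is therefore transient on the trees where we prove recurrence for the directed version. Kaiser, Levine and Sava-Huss \cite{KLS} study general walks with Markovian local rules and ask about their recurrence.

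Other samplers reduce asymptotic variance by using the incoming edge \cite{Neal,ZZD} or the visit counts of neighboring states \cite{DHE}. They are not local rules in our sense, and our lower bounds make no claim about them.

\section{A warm-up: bias of TSAW on a star with unequal legs}\label{sec:star}

Attach to a hub $n$ paths of length one and $n$ paths of length two. Let $f$ be the indicator of the far endpoints of the longer paths. There are $3n$ edges, so $\pi(f)=1/6$. The relaxation time is bounded in $n$.

\begin{theorem}[Bias on a star]
Start TSAW at the hub, and let $n,t\to\infty$ with $t=o(\sqrt n)$. Then, in probability,
\[
\widehat\pi_t(f)\longrightarrow \frac{a_\lambda}{4+2a_\lambda}<\frac16,
\qquad\text{where}\qquad
a_\lambda:=\sum_{k\ge1}\ \prod_{j=0}^{k-1}\frac1{1+e^{\lambda j}}<1 .
\]
\end{theorem}

\begin{proof}
At the hub, a used leg has less weight than an unused one. Hence the first $t$ departures from the hub go to distinct legs with probability $1-O(t^2/n)$. On that event they form a uniform sample without replacement. Up to an error $O(t^2/n)$ in total variation, the excursions are therefore independent, and each enters a fresh leg whose length is decided by a fair coin.

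A short leg takes two steps. A long leg takes $2+2\xi$ steps, where $\xi$ is the number of visits to its far endpoint. The rule at the middle vertex gives $\Pbb(\xi\ge k)=\prod_{j<k}(1+e^{\lambda j})^{-1}$, so $\Ebb\xi=a_\lambda<\sum_{k\ge1}2^{-k}=1$. The renewal-reward theorem gives the limit $(a_\lambda/2)/(2+a_\lambda)$.
\end{proof}

Thus TSAW leaves a fresh dead end too soon. On a fixed graph this costs a bounded number of visits, but on a large graph the losses from different dead ends add up.

\section{The Price of Local Balancing}\label{sec:main}

We first work at a single vertex. A \emph{local rule} specifies, for each $d\ge1$, a random infinite sequence of letters from $\{1,\dots,d\}$, called a \emph{stack}, whose law is invariant under relabeling the letters. No Markov property is assumed. Let $C_l(j)$ count the occurrences of $j$ among the first $l$ letters, and put $\Delta_l:=\max_j|C_l(j)-l/d|$. We assume throughout that, for each $d$,
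\begin{equation}\label{eq:moment}
\Ebb\Delta_l^8=O(l^4).
\end{equation}
Independent uniform letters satisfy \eqref{eq:moment}. By Borel--Cantelli, \eqref{eq:moment} implies that every letter occurs infinitely often. We call the rule \emph{balanced} if, for each $d$, there are $c,C>0$ with
\begin{equation}\label{eq:balanced}
\Pbb(\Delta_l\ge x)\le Ce^{-cx^2}\qquad\text{for all } l,x\ge0 .
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the rule and the degree bound.

The TSAW rule draws the next letter $j$ with probability proportional to $e^{-\lambda C_l(j)}$. The explicit constants in \cite[Theorem~4.1]{DA} give, for $d\ge2$,
\[
\sup_l\Ebb\exp\Bigl\{\alpha\max_j\bigl(C_l(j)-l/d\bigr)\Bigr\}\le e^{C\alpha^2}\qquad(\alpha\ge1).
\]
Since $\Delta_l\le(d-1)\max_j(C_l(j)-l/d)$, Chernoff's bound shows that TSAW is balanced for every $\lambda>0$. So is the random rotor rule, which repeats one uniformly chosen permutation forever.

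\paragraph{The crossing chain.}
For $d\ge2$, let $\xi_d(u)$ be the number of $2$'s before the $u$-th $1$, with $\xi_d(0):=0$. Thus $\xi_d(u)-u$ is the difference between two counts at the moment when one of them reaches $u$. For independent letters it has mean zero and variance $2u$. Define the \emph{variance ratio}
\[
\kappa_d:=\limsup_{u\to\infty}\frac{\Ebb(\xi_d(u)-u)^2}{2u}.
\]
For example, take each letter from an independent uniform sequence with probability $p$, and from a random rotor otherwise. Wald's identities give $\kappa_d=p$.

The \emph{crossing chain} $(U_j)_{j\ge0}$ is obtained by applying an independent copy of $\xi_d$ at each step. We write $\Ebb_k$ for expectation when $U_0=k$, and $\zeta$ for the time of absorption at $0$. Since $\xi_d$ is nondecreasing, the chain is monotone in its starting point.

For $u,v\ge1$, set $a(u,v):=\Pbb(\xi_d(u)\ge v)$. This is the probability that the $v$-th $2$ precedes the $u$-th $1$. Exchanging the two letters gives
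\begin{equation}\label{eq:sym}
a(u,v)+a(v,u)=1 .
\end{equation}
In particular, from every positive state the chain moves strictly down with probability $1/2$.

\begin{lemma}[Flux identity]\label{lem:flux}
Let $g\ge0$ be a function on $\mathbb Z$ with finite support in $\{1,2,\dots\}$. Put
\[
h(u):=\sum_{v\le u}g(v),\qquad F(z):=\sum_{1\le u\le z<v}a(u,v)g(u)g(v).
\]
Then, for every $z\ge1$,
\[
F(z)-F(z-1)=\tfrac12g(z)^2-g(z)\bigl(h(z)-\Ebb h(\xi_d(z))\bigr).
\]
\end{lemma}

\begin{proof}
Let $J:=\sum_{v>z}a(z,v)g(v)-\sum_{1\le u<z}a(u,z)g(u)$. The definition of $F$ gives $F(z)-F(z-1)=g(z)J$. Since $\Ebb h(\xi_d(z))=\sum_{v\ge1} a(z,v)g(v)$, identity \eqref{eq:sym} gives $h(z)-\Ebb h(\xi_d(z))=\frac12g(z)-J$.
\end{proof}

For a balanced rule, the identity yields a coordinate in which the crossing chain has constant negative drift.

\begin{lemma}[Drift of a balanced rule]\label{lem:drift}
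Suppose that the rule is balanced, and fix $d\ge2$.
\begin{enumerate}
\item[\textnormal{(i)}] $\Pbb(|\xi_d(u)-u|\ge r)\le Ce^{-cr^2}$ for all $u,r\ge0$. In particular, $\kappa_d=0$.
\item[\textnormal{(ii)}] There is a nondecreasing Lipschitz function $H$ on $\{0,1,\dots\}$ such that
\[
H(0)=0,\qquad H(u)\ge cu,\qquad \Ebb H(\xi_d(u))=H(u)-1\quad(u\ge1).
\]
\end{enumerate}
Consequently,
\begin{equation}\label{eq:mart}
S_j:=H(U_j)-H(U_0)+\min\{j,\zeta\}
\end{equation}
is a martingale whose increments have uniformly sub-Gaussian conditional tails.
\end{lemma}

\begin{proof}
(i) Suppose $\xi_d(u)\ge u+r$, and let $l$ be the position of the $(u+r)$-th $2$. Then $\Delta_l\ge\max\{r/2,|u+r-l/d|\}$. Summing \eqref{eq:balanced} over $l$ gives
\[
a_r:=\sup_{u\ge1}a(u,u+r)\le Ce^{-cr^2}.
\]
The lower tail follows from \eqref{eq:sym}, since $\Pbb(\xi_d(u)<u-r)=a(u-r,u)$ for $r<u$.

(ii) Fix $N$, and consider the chain on $\{0,\dots,N\}$ with steps $u\mapsto\min\{\xi_d(u),N\}$. Its mean absorption time $h(u)$ is finite and nondecreasing. Extend $h$ to be constant beyond $N$, and let $g$ be its increments. Lemma~\ref{lem:flux} gives
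\[
F(z)-F(z-1)=\tfrac12g(z)^2-g(z)
\]
for $1\le z\le N$, and both sides vanish for all other integers $z$. Let $F^*=F(z^*)$ be the maximum of $F$. Since $\frac12g^2-g\ge\frac14g^2-1$ and $F\ge0$, every integer interval $I$ satisfies
\begin{equation}\label{eq:window}
\sum_{z\in I}g(z)^2\le4F^*+4|I| .
\end{equation}
Now take $I=\{z^*,\dots,z^*+\lfloor F^*\rfloor\}$, so that $|I|\ge F^*$. Since $\frac12g^2-g\ge-\frac12$, we have $F\ge F^*/2$ on $I$. By Cauchy--Schwarz and \eqref{eq:window} applied to translates of $I$,
\[
\tfrac12F^*|I|\le\sum_{z\in I}F(z)
\le\sum_{r\ge1}a_r\sum_{i=0}^{r-1}\sum_{z\in I}g(z-i)g(z-i+r)
\le8|I|\sum_{r\ge1}ra_r .
\]
Thus $F^*$ is bounded independently of $N$. By \eqref{eq:window} for single points, so is $g$.

Let $H$ be a pointwise subsequential limit of these functions $h$ as $N\to\infty$. It is nondecreasing and Lipschitz, and dominated convergence gives the drift equation. Hence \eqref{eq:mart} is a martingale, and $H\ge0$ gives $\Ebb_u\zeta\le H(u)$. Finally, by (i),
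\[
u\le\Ebb_u\sum_{j<\zeta}|U_{j+1}-U_j|\le C\,\Ebb_u\zeta\le CH(u).\qedhere
\]
\end{proof}

For independent letters, $\Ebb_kU_j=k$ for all $j$. The next lemma says that any reduction of the variance ratio makes this mean tend to zero.

\begin{lemma}[Loss of mass]\label{lem:loss}
If $\kappa_d<1$, then for every $k\ge1$,
\[
\Ebb_k\sup_jU_j\le Ck\log(2k)
\qquad\text{and}\qquad
\lim_{j\to\infty}\Ebb_kU_j=0 .
\]
\end{lemma}

The proof, in Appendix~\ref{apx:loss}, applies Lemma~\ref{lem:flux} to a hitting probability.

\subsection{Lifting a local rule to a graph}

Place independent stacks at the vertices, identifying the letters at $i$ with its neighbors. At each visit, the \emph{lifted walk} follows the first unused letter of the current stack. The starting point is independent of the stacks. For the TSAW rule this is the walk of \cite{DA}, and for independent letters it is simple random walk.

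A \emph{leg} is a finite tree joined to the rest of the graph by a single edge. The parent of a vertex $v$ of the leg is its neighbor on the way out. Let $Z_t(v)$ count the steps from that parent to $v$ among the first $t$ steps. For a child $w$ of $v$, let $\xi_{v,w}(u)$ count the letters $w$ in the stack at $v$ before the $u$-th letter pointing to the parent. This function is a copy of $\xi_{d_v}$.

\begin{lemma}[Crossings of a leg]\label{lem:leg}
If $X_0$ and $X_t$ lie outside a leg, then $Z_t(w)=\xi_{v,w}(Z_t(v))$ for every vertex $v$ of the leg and every child $w$. If only $X_t$ is assumed to lie outside, then $Z_t(w)\le\xi_{v,w}(Z_t(v)+1)$.
\end{lemma}

\begin{proof}
The last departure from $v$, if any, went to its parent. The number of departures to the parent is $Z_t(v)$, plus one if $X_0$ is $v$ or a descendant of $v$.
\end{proof}

In the next lemma we allow loops, each contributing one to the degree. Define
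\[
\epsilon_t(i,j):=N_t(i,j)-L_t(i)P_{ij},\qquad
\phi_t(i):=\frac{L_t(i)}{d_i},\qquad
\bar\phi_t:=\frac{t}{\sum_id_i}.
\]
Write $\|\epsilon_t\|^2:=\sum_{i,j}\epsilon_t(i,j)^2$ and $\Dir(\phi):=\sum_{\{i,j\}\in E}(\phi(i)-\phi(j))^2$.

\begin{lemma}[Energy of the occupation counts]\label{lem:energy}
Every trajectory satisfies
\begin{equation}\label{eq:energy}
\frac1{\tau(G)}\sum_id_i\bigl(\phi_t(i)-\bar\phi_t\bigr)^2\le\Dir(\phi_t)\le4\|\epsilon_t\|^2+4\min\{\tau(G),|V|\}.
\end{equation}
For a balanced rule and bounded degrees, $\Ebb\Dir(\phi_t)\le C|V|$ for every $t$ and every starting vertex.
\end{lemma}

\begin{proof}
The first inequality is the Poincar\'e inequality. For each edge,
\[
N_t(i,j)-N_t(j,i)=\phi_t(i)-\phi_t(j)+\epsilon_t(i,j)-\epsilon_t(j,i).
\]
Multiply by $\phi_t(i)-\phi_t(j)$ and sum over edges. The left side telescopes along the trajectory to $\phi_t(X_0)-\phi_t(X_t)$. The square of this difference is at most $2\tau(G)\Dir(\phi_t)$ by the first inequality, and at most $|V|\Dir(\phi_t)$ by Cauchy--Schwarz along a path. Hence
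\[
\Dir(\phi_t)\le\Bigl(\sqrt2\,\|\epsilon_t\|+\sqrt{2\min\{\tau(G),|V|\}}\Bigr)\sqrt{\Dir(\phi_t)},
\]
which proves \eqref{eq:energy}.

Now fix $t$ and $X_0$. Comparing arrivals with departures gives the Poisson equation $(I-P^\top)L_t=\epsilon_t^\top\mathbf 1+\mathbf e_{X_0}-\mathbf e_{X_t}$, as in \cite[Lemma~4.6]{DA}. The kernel of $I-P^\top$ is spanned by $\pi$, and $\sum_iL_t(i)=t$. So the event $\{X_t=y,\ \epsilon_t=e\}$ determines $L_t$. It therefore prescribes the discrepancy of each stack at a deterministic index. By independence and \eqref{eq:balanced},
\[
\Pbb(X_t=y,\ \epsilon_t=e)\le C^{|V|}\exp\{-c\|e\|^2\}.
\]
Row $i$ of $e$ is supported on the neighbors of $i$ and has entries in $d_i^{-1}\mathbb Z$. Summing over $y$ and $e$ gives $\Ebb\exp\{c\|\epsilon_t\|^2/2\}\le|V|C^{|V|}$. By Jensen's inequality, $\Ebb\|\epsilon_t\|^2\le C|V|$.
\end{proof}

\paragraph{Expanders with legs.}
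For each even $m\ge4$, fix a connected cubic graph $\Gamma_m$ on $m$ vertices, with relaxation times bounded in $m$; see \cite{HLW}. Let $\Gamma_m^\circ$ be $\Gamma_m$ with a loop at every vertex, and put $\tau_*:=\sup_m\tau(\Gamma_m^\circ)<\infty$.

Our examples are obtained by attaching one leg, with at most $b$ vertices, to each vertex of the \emph{core} $\Gamma_m$. Any such graph $G$ satisfies
\begin{equation}\label{eq:gap}
\tau(G)\le Cb^2 .
\end{equation}
To see this, let $\Dir_x$ be the part of $\Dir$ coming from the leg at $x$, including its attaching edge. Suppose that $\phi$ has mean zero on the core. For $v$ equal to $x$ or in its leg, $\phi(v)^2\le2\phi(x)^2+2b\Dir_x(\phi)$. These vertices have total degree at most $2b+3$. The Poincar\'e inequality on the core then gives $\sum_vd_v\phi(v)^2\le(2b+3)(\tau_*/2+2b)\Dir(\phi)$, which implies \eqref{eq:gap}.

The \emph{skeleton} is the walk observed at its visits to the core. It is the lifted walk on $\Gamma_m^\circ$ driven by the core stacks, with each excursion into a leg recorded as a loop step. Given its starting point, it does not depend on the shapes of the legs or on their stacks. Let $k_x(s)$ be the number of loop steps at $x$ among its first $s$ steps.

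\subsection{The worst-case error of a balanced rule}

Fix $D\ge4$. Let $\Err(n,\tau,t)$ be the supremum of $(\Ebb_\pi(\widehat\pi_t(f)-\pi(f))^2)^{1/2}$ over functions $|f|\le1$ and connected graphs with at most $n$ vertices, degrees at most $D$, and relaxation time at most $\tau$.

\begin{theorem}[Worst-case error]\label{thm:minimax}
For every balanced rule, and in particular for TSAW with any $\lambda>0$, there are $c,C,\tau_0>0$ such that for $\tau_0\le\tau\le n^2$ and all $t\ge1$,
\[
c\min\Bigl\{1,\frac{n\sqrt\tau}{t}\Bigr\}\le\Err(n,\tau,t)\le C\min\Bigl\{1,\frac{n\sqrt\tau}{t}\Bigr\}.
\]
\end{theorem}

For the lower bound, let $G_{m,r}$ be the graph in which the leg at each core vertex $x=x_0$ is a path $x_1,\dots,x_{4r}$. It has at most $5mr$ vertices and relaxation time at most $Cr^2$. Define $f(x_j)=1$ for odd $j<2r$, $f(x_j)=-1$ for odd $j>2r$, and $f=0$ elsewhere. All vertices in the support of $f$ have degree two, so $\pi(f)=0$.

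\begin{lemma}[Errors from different legs add up]\label{lem:comb}
For a balanced rule there are $c,C_1,m_0,r_0$ such that, for even $m\ge m_0$, $r\ge r_0$, $t\ge C_1mr^2$ and every starting vertex of $G_{m,r}$,
\[
\Pbb\bigl(t\,\widehat\pi_t(f)\ge cmr^2\bigr)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Take $H$ from Lemma~\ref{lem:drift} with $d=2$, and let $\Lambda$ be its Lipschitz constant. By Lemma~\ref{lem:energy}, there is $C_2$ such that $\Omega:=\{\Dir(\phi_t)\le C_2mr\}$ has probability at least $3/4$. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
2(1-3\eta)/\Lambda-3\sqrt{3\eta C_2}\ge1/\Lambda .
\end{equation}
Let $Y_x:=\sum_jf(x_j)L_t(x_j)$, so that $t\widehat\pi_t(f)=\sum_xY_x$. The following three facts hold on $\Omega$.

\smallskip
(a) Pairing $x_j$ with $x_{j+2r}$ gives $|Y_x|\le2r\sqrt{2r\Dir_x(\phi_t)}$. By Cauchy--Schwarz, any set of at most $3\eta m$ legs contributes at most $3\sqrt{3\eta C_2}\,mr^2$ in absolute value.

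\smallskip
(b) If $L_t(x_{4r})=0$, then $\phi_t(x_j)^2\le4r\Dir_x(\phi_t)$ for all $j$, and hence
\[
4r\bar\phi_t^2\le2\sum_{j=1}^{4r}\bigl(\phi_t(x_j)-\bar\phi_t\bigr)^2+32r^2\Dir_x(\phi_t).
\]
By \eqref{eq:energy}, the right sides sum over $x$ to at most $Cmr^3$. Also $\bar\phi_t\ge C_1r/11$. For $C_1$ large, there are therefore at most $\eta m$ such legs.

\smallskip
(c) Let $s_t$ be the number of departures from core vertices in the first $t$ steps. By \eqref{eq:energy} and Cauchy--Schwarz, $|s_t-4m\bar\phi_t|\le Cmr^{3/2}$. So $s_t$ lies in a deterministic set $I$ of at most $Cmr^2$ nonnegative integers.

\smallskip
For each $s\in I$ and each $x$, define a crossing chain by $U_0=k_x(s)$ and $U_j=\xi_{x_j,x_{j+1}}(U_{j-1})$ for $1\le j<4r$. Call the leg \emph{$s$-bad} if its martingale \eqref{eq:mart} has $\max_{j<4r}|S_j|>r/2$. For fixed $s$, conditionally on the skeleton, these events are independent over $x$. By Doob's inequality each has probability at most $C/r$. Thus
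\[
\Pbb(\text{for some }s\in I,\text{ at least }\eta m\text{ legs are $s$-bad})
\le Cmr^2\,2^m(C/r)^{\eta m}\le\tfrac14,
\]
provided that $r_0$ and $m_0\ge4/\eta$ are large enough.

With probability at least $1/2$, this event fails and $\Omega$ holds. Discard the legs counted in (b), the $s_t$-bad legs, and the legs containing $X_0$ or $X_t$. At most $3\eta m$ legs are discarded. For every other leg, Lemma~\ref{lem:leg} shows that the chain with $s=s_t$ satisfies $U_j=N_t(x_j,x_{j+1})>0$ for all $j<4r$. Therefore $H(U_j)-H(U_{j+2r})\ge r$ for $j<2r$. Since $L_t(x_j)=U_{j-1}+U_j$ for $1\le j<4r$, and $H$ is nondecreasing and $\Lambda$-Lipschitz,
\[
Y_x=\sum_{j=0}^{2r-1}(U_j-U_{j+2r})\ge\frac{2r^2}{\Lambda}.
\]
Together with (a) and \eqref{eq:eta}, this gives $\sum_xY_x\ge mr^2/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By Cauchy--Schwarz and \eqref{eq:energy},
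\[
t^2\bigl(\widehat\pi_t(f)-\pi(f)\bigr)^2=\Bigl(\sum_if(i)d_i(\phi_t(i)-\bar\phi_t)\Bigr)^2\le Dn\tau\,\Dir(\phi_t).
\]
The upper bound follows from Lemma~\ref{lem:energy} and the fact that the error is at most $2$.

For the lower bound, take $m_0$ even. Put $r_1:=\lfloor c'\sqrt\tau\rfloor$, and let $m_1$ be the largest even integer with $5m_1r_1\le n$. Choose $c'$ small and then $\tau_0$ large. Since $\sqrt\tau\le n$, we then have $r_1\ge r_0$, $m_1\ge m_0$ and $m_1r_1^2\ge cn\sqrt\tau$. Moreover, every $G_{m,r}$ with $m\le m_1$ and $r\le r_1$ is allowed in the supremum.

Move from $(m_0,r_0)$ to $(m_1,r_1)$ by increasing $m$ by two or $r$ by one at each step. Each step multiplies $mr^2$ by at most four. If $t\ge t_1:=C_1m_0r_0^2$, the last pair with $C_1mr^2\le t$ has $mr^2\ge c\min\{t,n\sqrt\tau\}$, and Lemma~\ref{lem:comb} gives the claim.

If $t<t_1$, use the indicator of one vertex of $\Gamma_{m'}$, for a fixed even $m'\ge2t_1$. This graph is allowed when $\tau_0$ is large. The estimate is either $0$ or at least $1/t_1$, so its error is at least $1/m'$.
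\end{proof}

For simple random walk, $\Err(n,\tau,t)\asymp\min\{1,\sqrt{\tau/t}\}$. The upper bound is \eqref{eq:srw}, and the lower bound is attained by the slowest cosine mode on a cycle of length of order $\sqrt\tau$. This gives the crossover at $t\asymp n^2$. Taking $r=r_0$ in Lemma~\ref{lem:comb} also gives a single family of expanders and observables on which TSAW has the larger error throughout $Cn\le t\le cn^2$.

\subsection{Any variance reduction forces a linear delay}

We now drop \eqref{eq:balanced} and assume only that the rule improves on independent sampling at one degree. Write $L_t(A):=\sum_{i\in A}L_t(i)$.

\begin{theorem}[Failure on expanders]\label{thm:nofree}
Suppose that $\kappa_d<1$ for some $d\ge2$. For every $\delta\in(0,1)$ and $K\ge1$ there are $\tau,t_0<\infty$ with the following property. For arbitrarily large $n$, there is a connected $n$-vertex graph with degrees at most $\max\{4,d\}$ and relaxation time at most $\tau$, together with a vertex set $A$, such that
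\[
\pi(A)\ge1-\delta
\qquad\text{and}\qquad
\Pbb_\pi\bigl(L_t(A)\le\delta t\ \text{ for all }t_0\le t\le Kn\bigr)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Put $B:=10/\delta$ and $K':=4K(1+B)$.

\smallskip
\emph{Step 1: the skeleton spreads out.} We claim that there is $C_*$, depending only on the rule and $K'$, such that the event
\[
\Omega:=\Bigl\{\sum_xk_x(s)^2\le C_*s\ \text{ for all }t_0\le s\le K'm\Bigr\}
\]
has probability tending to one as $t_0\to\infty$, uniformly in $m$ and the starting vertex.

Choose $\gamma>0$ with $64\gamma^2\tau_*=1/2$. For a four-letter stack put $W:=\sum_{l\ge1}\Delta_l^2\mathbf 1\{\Delta_l>\gamma l\}$. By \eqref{eq:moment}, $\Ebb W\le C\sum_ll^4(\gamma l)^{-6}<\infty$. Also $\Delta_l^2\le W+\gamma^2l^2$ for all $l$. In this step, $\epsilon_s$ and $\phi_s$ refer to the skeleton. Let $\Sigma_s$ be the sum of $W$ over the stacks used in its first $s$ steps. Then
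\[
\|\epsilon_s\|^2\le4\Sigma_s+64\gamma^2\sum_x\phi_s(x)^2,
\qquad
\sum_x\phi_s(x)^2\le\tau_*\bigl(\|\epsilon_s\|^2+\tau_*\bigr)+\frac{s^2}{16m},
\]
where the second bound follows from \eqref{eq:energy}. Hence, for $s\le K'm$,
\[
\sum_x\phi_s(x)^2\le8\tau_*\Sigma_s+2\tau_*^2+K's/8 .
\]
We may construct the skeleton from one sequence of independent stacks, assigning the next stack whenever a new vertex is reached. Then $\Sigma_s$ is at most the sum of the first $s$ terms of an i.i.d.\ sequence distributed as $W$. The strong law of large numbers and the bound $k_x(s)\le4\phi_s(x)$ prove the claim.

\smallskip
\emph{Step 2: the legs.} A \emph{short} leg is a single vertex. A \emph{long} leg is a path $v_1,\dots,v_M$, attached to the core at $v_1$, with $d-2$ extra leaves at each of $v_1,\dots,v_{M-1}$. It has $b=1+(M-1)(d-1)$ vertices, and those that are not leaves have degree $d$. Independently at each core vertex, attach a long leg with probability $\beta:=B/b$ and a short leg otherwise. Let $A$ be the union of the long legs.

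Let $T(k)$ be the time spent in a long leg during its first $k$ excursions from the core, when the walk starts outside it. This is at most twice the number of parent-to-child steps in those excursions. By Lemma~\ref{lem:leg}, for $M\ge2$,
\[
\beta\,\Ebb T(k)\le2\beta(d-1)\sum_{j<M}\Ebb_kU_j\le\frac{4B}{M}\sum_{j<M}\Ebb_kU_j .
\]
The first assertion of Lemma~\ref{lem:loss} makes the right side $o(k^2)$ as $k\to\infty$, uniformly in $M$. The second makes it tend to zero as $M\to\infty$ for each $k$. We can therefore fix $M$ so that $\beta<1$ and
\begin{equation}\label{eq:legtime}
\beta\,\Ebb T(k)\le\frac{\delta k^2}{4C_*}\qquad\text{for all }k\ge0 .
\end{equation}
From now on, $C'$ may depend on $M,\delta,K$, but not on $m$ or $t_0$. Since $\Ebb\xi_d(u)^2\le Cu^2$, induction along the leg gives $\Ebb T(k)^2\le C'k^2$. If the walk starts inside the leg, the second part of Lemma~\ref{lem:leg} gives the bound $C'(k+1)^2$, with the initial stay included.

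\smallskip
\emph{Step 3: the time spent in $A$.} Fix a core vertex $o$, condition on the type of its leg, and start at $o$ or at a specified vertex of that leg. Let $R(s)$ be the time spent in $A$ before the skeleton completes $s$ steps. Then $L_t(A)\le R(s)$ whenever $t\le s$.

Condition on a skeleton in $\Omega$, and let $t_0\le s\le K'm$. The legs other than the one at $o$ contribute independently to $R(s)$, since their types and stacks are independent of the skeleton. By \eqref{eq:legtime}, their total has mean at most $\delta s/4$. Its variance is at most $C's$. The contribution of the leg at $o$ has second moment at most $C's$. Chebyshev's inequality gives
\[
\Pbb\bigl(\Omega\cap\{R(s)>\delta s/2\}\bigr)\le C'/s .
\]
Sum this over the powers of two in $[t_0,K'm]$. Each interval $[t,2t)$ contains a power of two, so the event
\[
\mathcal B:=\{L_t(A)>\delta t\text{ for some }t_0\le t\le K'm/2\}
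\]
has probability at most $p(t_0)$, where $p(t_0)\to0$ uniformly in $m$ and in the choices just made.

\smallskip
\emph{Step 4: fixing the graph.} For a realization of the legs, let $Q:=\sum_v\Pbb(\mathcal B\mid X_0=v)$, with the probability now over the stacks only. Step 3 gives $\Ebb Q\le m(b+1)p(t_0)$. For large $m$, Markov's inequality and the law of large numbers provide a realization with $Q\le2m(b+1)p(t_0)$ and with between $\beta m/2$ and $2\beta m$ long legs.

This graph has $n\le2(1+B)m$, so $Kn\le K'm/2$. The total degree of $A$ is at least $Bm/2$, and that of its complement is at most $5m$. Thus $\pi(A)\ge1-\delta$. Since $\pi_v\le\max\{4,d\}/m$, we have $\Pbb_\pi(\mathcal B)\le C'p(t_0)\le\delta$ for $t_0$ large. Finally, \eqref{eq:gap} bounds the relaxation time independently of $m$.
\end{proof}

\subsection{Self-trapping on a nonamenable tree}\label{sec:tree}

The same drift can confine the walk on a graph that has no long dead ends. Let $\mathbb T_M$ be the infinite rooted tree in which a vertex has two children if its depth is a positive multiple of $M$, and one child otherwise. Write $|v|$ for the depth of $v$. This is a subdivided binary tree, so simple random walk on it has positive speed.

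\begin{theorem}[Logarithmic exploration]\label{thm:tree}
Fix a balanced rule and $\delta\in(0,1)$. For all sufficiently large $M$, the lifted walk started at the root of $\mathbb T_M$ is recurrent. Almost surely, for all large $t$,
\[
\{v:|v|\le(1-\delta)M\log_2t\}\subseteq\{X_0,\dots,X_t\}\subseteq\{v:|v|\le(1+\delta)M\log_2t\}.
\]
\end{theorem}

\begin{proof}
For $k\ge1$, set $Z^k=k$ at the child of the root, and define $Z^k(w):=\xi_{v,w}(Z^k(v))$ recursively. If $Z^k$ has finite support, apply Lemma~\ref{lem:leg} to the tree truncated beyond that support. It shows that the $k$-th return to the root occurs at time $\sigma_k=2\sum_vZ^k(v)$, and that the other vertices visited by then are exactly those with $Z^k(v)>0$.

Fix a ray, and let $U_j$ be the value of $Z^k$ at its vertex of depth $j+1$. Define $S_j$ by \eqref{eq:mart}, using the function $H$ for $d=2$. By Lemma~\ref{lem:drift}(i) for $d=2,3$, the increments have uniformly sub-Gaussian conditional tails. Their conditional means vanish except at branch points, where they are bounded. At most $j/M$ of the first $j$ steps use a branch point. Hence
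\[
\Ebb e^{\theta S_j}\le\exp\{C\theta^2j+C|\theta|j/M\}\qquad(|\theta|\le1).
\]
Fix a small $\eta>0$. There are $2^{\lfloor j/M\rfloor}$ vertices of depth $j+1$. For $M$ large in terms of $\eta$, Chernoff's bound and a union bound give
\begin{equation}\label{eq:rays}
\Pbb(|S_j|\ge\eta j\text{ along some ray})\le2e^{-c\eta^2j},
\end{equation}
uniformly in $k$.

Put $j_-:=\lfloor H(k)/(1+\eta)\rfloor$ and $j_+:=\lceil H(k)/(1-\eta)\rceil$. If $U_{j_-}=0$, then $S_{j_-}\le-\eta j_-$. If $U_{j_+}>0$, then $S_{j_+}\ge\eta j_+$. Since $H(k)\ge ck$, the bounds \eqref{eq:rays} at $j_\pm$ are summable in $k$. Almost surely, for all large $k$, the time $\sigma_k$ is therefore finite, and by then the walk has visited every vertex of depth at most $j_-+1$ and none of depth greater than $j_+$. This proves recurrence.

Next, $\Ebb U_j\le k+Cj$ and $j_+\le Ck$, so $\Ebb\sum_{1\le|v|\le j_+}Z^k(v)\le Ck^22^{j_+/M}$. Counting visited vertices, and using Markov's inequality with Borel--Cantelli, we obtain
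\[
2^{\lfloor j_-/M\rfloor}\le\sigma_k\le k^4\,2^{j_+/M}
\]
for all large $k$. Finally, $H(k+1)/H(k)\to1$. For $\sigma_k\le t<\sigma_{k+1}$, the inner radius of the range, its outer radius, and $M\log_2t$ thus all lie between $(1-o(1))H(k)/(1+\eta)$ and $(1+o(1))H(k)/(1-\eta)$. Taking $\eta$ small in terms of $\delta$ completes the proof.
\end{proof}

\section{Conclusion}

Local balancing improves the dependence of the integration error on $t$ and introduces a dependence on the number of states. For TSAW and every other balanced rule, the worst-case error has order $\min\{1,n\sqrt\tau/t\}$, so the worst-case gain over simple random walk begins at $t\asymp n^2$. Among symmetric local rules satisfying \eqref{eq:moment}, a variance ratio below one already rules out any error bound that tends to zero uniformly over bounded-degree graphs with a given spectral gap.

These results keep the rule fixed as the graph varies. They do not cover a repulsion strength tuned to the graph or to the run length, or rules that use information from outside the current vertex's own stack. A natural remaining question is how small $\lambda$ must be, in terms of $\tau$ and a target accuracy, for TSAW to reach that accuracy in a time independent of $n$.

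\appendix

\section{Proof of Lemma~\ref{lem:loss}}\label{apx:loss}

\begin{proof}
Write $\eta_z:=\xi_d(z)-z$. Since $\kappa_d<\infty$ and $\xi_d$ is nondecreasing, there is $C_0$ with $\Ebb\eta_z^2\le C_0z$ for all $z\ge1$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
a(u,v)\le\frac{C_0u}{(v-u)^2}\qquad(1\le u<v).
\end{equation}
By \eqref{eq:sym}, $a(z-r,z)=\Pbb(\eta_z\le-r-1)$ for $1\le r<z$. Summing the two tails of $\eta_z$ gives
\[
\Psi(z):=\sum_{v>z}(v-z)a(z,v)+\sum_{1\le u<z}(z-u)a(u,z)=\tfrac12\Ebb[\eta_z(\eta_z+1)].
\]
Fix $\kappa'\in(\kappa_d,1)$. Since $|\Ebb\eta_z|=O(\sqrt z)$, there is $k_0$ with $\Psi(z)\le\kappa'z$ for all $z\ge k_0$. Choose $\theta\in(0,1)$ so small that
\[
q:=(1+\theta)(\kappa'+\theta C_0)<1,
\]
and put $\alpha:=1+\theta$.

Let $N\ge k\ge k_0$ and $h(u):=\Pbb_u(\sup_jU_j>2N)$. This function is nondecreasing. Its increments $g$ are supported on $\{1,\dots,2N+1\}$ and sum to one. Also $h(z)=\Ebb h(\xi_d(z))$ for $1\le z\le2N$. By Lemma~\ref{lem:flux},
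\begin{equation}\label{eq:Fharm}
F(z)=\tfrac12\sum_{u\le z}g(u)^2\qquad(z\le2N).
\end{equation}

\smallskip
\emph{Step 1: a bound at scale $N$.} Group the pairs in the definition of $F(z)$ according to $2^i\le v-u<2^{i+1}$. For $z\le2N$, inequality \eqref{eq:cheb} gives
\[
\sqrt{F(z)}\le\sqrt{2C_0N}\sum_{0\le i\le\log_2(2N)}2^{-i}\sum_{|u-z|\le2^{i+1}}g(u).
\]
Sum over $N<z\le2N$. For each $i$, each $g(u)$ is counted at most $5\cdot2^i$ times. By \eqref{eq:Fharm}, $F(z)\ge F(N)$ in this range. Therefore
\begin{equation}\label{eq:FN}
F(N)\le\frac{C\log^2(2N)}{N}.
\end{equation}

\smallskip
\emph{Step 2: a weighted estimate.} Put
\[
\bar u:=\max\{u,k\},\qquad w(u):=\bar u^{-\alpha},\qquad \mathcal E:=\sum_{u=1}^Nw(u)g(u)^2 .
\]
By \eqref{eq:Fharm}, $\frac12\mathcal E=\sum_{z=1}^Nw(z)(F(z)-F(z-1))$. Expanding $F$ gives $\frac12\mathcal E=I_1+I_2$, where
\[
I_1:=\sum_{1\le u<v\le N}(w(u)-w(v))a(u,v)g(u)g(v),
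\qquad
I_2:=\sum_{1\le u\le N<v}w(u)a(u,v)g(u)g(v).
\]
For $u<v$, we have the three elementary inequalities
\begin{gather*}
w(u)-w(v)\le\alpha\bar u^{-\theta}\,\frac{\bar v-\bar u}{\bar u\bar v},
\qquad
\frac{g(u)g(v)}{\bar u\bar v}\le\frac12\Bigl(\frac{g(u)^2}{\bar u^2}+\frac{g(v)^2}{\bar v^2}\Bigr),\\
\bar u^{-\theta}\le\bar v^{-\theta}\Bigl(1+\theta\,\frac{v-u}{u}\Bigr).
\end{gather*}
Apply the first two to $I_1$, and then the third to the terms containing $g(v)^2$. This gives
\[
I_1\le\frac\alpha2\sum_{z=1}^Nw(z)g(z)^2\,\frac{\psi(z)}{\bar z},
\]
where
\[
\psi(z):=\sum_{v>z}(\bar v-\bar z)a(z,v)+\sum_{1\le u<z}(\bar z-\bar u)\Bigl(1+\theta\frac{z-u}{u}\Bigr)a(u,z).
\]
If $z>k$, then \eqref{eq:cheb} gives $\psi(z)\le\Psi(z)+\theta C_0z$. If $z\le k$, the second sum vanishes, and $a(z,v)\le a(k,v)$ gives $\psi(z)\le\Psi(k)$. In both cases $\psi(z)\le(\kappa'+\theta C_0)\bar z$. Hence $I_1\le q\mathcal E/2$.

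The terms of $I_2$ with $u>N/2$ sum to at most $(2/N)^\alpha F(N)$. By \eqref{eq:cheb}, $\sum_vg(v)=1$ and Cauchy--Schwarz, the remaining terms sum to at most
\[
\frac{4C_0}{N^2}\sum_{u=1}^Nuw(u)g(u)
\le\frac{4C_0}{N^2}\sqrt{\mathcal E}\Bigl(\sum_{u=1}^Nu^{2-\alpha}\Bigr)^{1/2}
\le4C_0\sqrt{\mathcal E\,N^{-1-\alpha}} .
\]
Combining these bounds with \eqref{eq:FN} yields
\[
\tfrac12(1-q)\,\mathcal E\le CN^{-1-\alpha}\log^2(2N)+4C_0\sqrt{\mathcal E\,N^{-1-\alpha}},
\]
and so $\mathcal E\le CN^{-1-\alpha}\log^2(2N)$.

\smallskip
\emph{Step 3: the tail of the maximum.} Since $h(k)^2\le k\sum_{u\le k}g(u)^2\le k^{1+\alpha}\mathcal E$, we have proved
\[
\Pbb_k\Bigl(\sup_jU_j>2N\Bigr)\le C\Bigl(\frac kN\Bigr)^{1+\theta/2}\log(2N)\qquad(N\ge k\ge k_0).
\]
Summing over $N\ge k$ gives $\Ebb_k\sup_jU_j\le Ck\log(2k)$ for $k\ge k_0$. Monotonicity extends this to all $k\ge1$.

In particular, the chain is almost surely bounded. From any state at most $R$ it is absorbed within $R$ steps with probability at least $2^{-R}$, so it is almost surely absorbed. Dominated convergence now gives $\Ebb_kU_j\to0$.
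\end{proof}

\end{document}
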